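# The optimal accuracy exponent of monotone schemes for competitive spectral radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** The competitive spectral radius is the growth rate of a matrix product whose factors are chosen in turn by a minimizer and a maximizer. For finite families of positive $d\times d$ matrices, Akian, Gaubert, Marchesini and Morris approximate it within $h$ using $O(h^{-2d})$ operations per pair of actions. We lower the exponent to $d$, and we prove that $d$ is optimal for monotone schemes. These are straight-line programs that apply order-preserving binary operations to the logarithmic weights of the matrices. For every fixed $d\ge2$ and $\varepsilon>0$, and every sufficiently small $h$, we construct a game with at most $h^{-\varepsilon}$ matrices, with entries in $[1,2]$, on which any such scheme needs $h^{-d+\varepsilon}$ operations. This bound uses no complexity hypothesis. For unrestricted algorithms, polynomial in the input length, we show that an exponent below $d-1$ would give an exponential saving for CNF satisfiability with clauses of arbitrary width.

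## I. Introduction

### A. Motivation

In the matrix multiplication games of Asarin, Cervelle, Degorre, Dima, Horn and Kozyakin [2], Min picks $A_k\in\mathcal A$, Max replies with $B_k\in\mathcal B$, and the payoff, in logarithmic scale, is

$$\limsup_{k\to\infty}\frac1k\log\|A_1B_1\cdots A_kB_k\| .$$

Akian, Gaubert and Marchesini [3] proved that a class of games containing the case of positive matrices has a value $\rho$, the *competitive spectral radius*.

With Morris [1], they showed that $\rho$ is Lipschitz continuous and approximable under positivity assumptions. Their algorithm works on a grid of $O(h^{-(d-1)})$ directions and performs $O(h^{-2})$ damped iterations. Each iteration is quadratic in the size of the grid, for a total of $O(|\mathcal A||\mathcal B|h^{-2d})$ operations. They ask whether the interpolation responsible for the quadratic cost can be avoided.

We study how far the exponent $2d$ can be reduced. A grid of mesh $h$ and a horizon $1/h$ suggest the cost $h^{-d}$. However, a game with few matrices has a short description, and a better method need not use a grid or proceed by iterations at all.

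### B. Contributions

We first answer the question on interpolation. Under the small cone assumption of [1], with finite action sets and a fixed cone, $O(|\mathcal A||\mathcal B|h^{-d})$ operations suffice (Theorem III.1). This part is elementary.

Our main result is a matching lower bound for monotone schemes, in every fixed dimension $d\ge2$ (Theorem II.2). A scheme may be designed for the given matrices at no cost, and it may use arbitrary nondecreasing functions of two variables. Nevertheless, there is no general bound $(|\mathcal A|+|\mathcal B|)^{O(1)}h^{-\alpha}$ on its size with $\alpha<d$, even for entries in $[1,2]$. The hard families depend on $h$.

The proof has two parts. Positive matrices can store a message of nearly $(d-1)\log_2(1/h)$ bits and make a player pay for misreporting it (Proposition IV.2). We then exhibit a game with such messages for which the size of a monotone circuit is at least, roughly, the number of messages *times* the range of the rewards (Theorem V.2). That range is nearly $1/h$.

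Algorithms that subtract payoffs or branch on them are outside this model. For them, we obtain a reduction from satisfiability at the exponent $d-1$ (Proposition VI.1).

Section II defines the model, and Section III gives the upper bound. Sections IV and V contain the two parts of the lower bound, which are combined in Section VI.

### C. Related works

For matrices with entries of both signs, the value cannot be approximated [2]. Approximating the joint spectral radius is NP-hard when the dimension varies [4], and takes time polynomial in $1/h$ in fixed dimension [5]. For two players and positive matrices, we know of no published improvement on the exponent of [1], and no published lower bound on it.

Chow and Tsitsiklis [6] proved dimension-dependent lower bounds for dynamic programming by counting queries to the data. That method does not apply to our games, which are described by $O(h^{-\varepsilon})$ numbers. Fijalkow, Gawrychowski and Ohlmann [8] proved lower bounds for value iteration based on universal graphs in mean-payoff games. Our upper bound combines rounding with the finite-horizon estimate used by Zwick and Paterson [7]. The recent polynomial algorithms for mean-payoff games described in [9] have exponents too large to improve it.

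Monotone real circuits were studied by Pudlák [10] and by Haken and Cook [11]. We use the opposition between cliques and colorings of Razborov [12] and Alon and Boppana [13]. We also follow the lifting method of Garg, Göös, Kamath and Sokolov [14], in the form based on spread families [15]. The use of Janson's inequality for such families follows Rossman [16]. The idea of letting one player challenge a simulation run by the other already appears in [2].

The closest circuit results that we know are the tight lifting theorem of de Rezende, Fleming, Janett, Nordström and Pang [17], and the size–depth trade-offs of [17], [18]. These trade-offs show that a circuit must be large or deep. To reach the exponent $d$, we need a size bound equal to the product of the number of stages and the cost of one stage. We obtain it by nesting two lifting arguments.

## II. The competitive spectral radius and monotone schemes

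### A. The eigenproblem

Let $C\subset\mathbb R^d$ be a closed convex pointed cone with nonempty interior, and set $\operatorname{Funk}(x,y)=\log\inf\{\lambda>0:\lambda y-x\in C\}$. Let $T_{ab}$, for $a\in\mathcal A$ and $b\in\mathcal B$, be finitely many self-maps of $\operatorname{Int}C$ that are nonexpansive for this hemi-metric.

Choose $e^*$ in the interior of the dual cone. The *small cone assumption* of [1] requires a closed cone, invariant under all the $T_{ab}$, whose section $X$ by the hyperplane $\langle x,e^*\rangle=1$ is a nonempty subset of $\operatorname{Int}C$. Write

$$g_{ab}(x)=\log\langle T_{ab}(x),e^*\rangle,\qquad \bar T_{ab}(x)=e^{-g_{ab}(x)}T_{ab}(x).$$

Under this assumption, by [1, Prop. IV.2 and Cor. IV.4], there is a function $v:X\to\mathbb R$ such that $v(x)-v(y)\le\operatorname{Funk}(x,y)$ and

$$\rho+v(x)=\min_a\max_b\big[g_{ab}(x)+v(\bar T_{ab}(x))\big]. \tag{1}$$

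For positive matrices, $C$ is the nonnegative orthant and $T_{AB}(x)=xAB$, where $x$ is a row vector.

### B. Monotone schemes

Let $\mathcal A,\mathcal B$ be finite families of positive matrices, and put $M=|\mathcal A|+|\mathcal B|$. Given *weights* $w\in[-1,1]^M$, let $\rho(w)$ be the competitive spectral radius after each matrix $A$ of either family has been multiplied by $e^{w_A}$. The weights change the payoffs and leave the projective dynamics unchanged.

**Definition II.1.** A *monotone circuit* is a finite sequence of nodes. Each node is an input, a real constant, or a *gate* $\phi(f_1,f_2)$, where $f_1,f_2$ are earlier nodes and $\phi:\mathbb R^2\to\mathbb R$ is nondecreasing in each argument. The last node is the output, and the *size* is the number of gates.

A *monotone scheme of precision $h$* for $(\mathcal A,\mathcal B)$ is a monotone circuit with inputs $w$ whose output is within $h$ of $\rho(w)$ for every $w\in[-1,1]^M$.

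The circuit may depend arbitrarily on $\mathcal A$, $\mathcal B$ and $h$. Its gates may compute sums, minima, maxima, positive multiples, soft maxima and roundings. The model thus allows meshes adapted to the dynamics, barycentric or McShane–Whitney interpolation, Gauss–Seidel sweeps, damping, and tropical matrix products.

*Remark II.1.* The discretized operator of [1], on a grid $X_h$, is

$$\hat F_h^+u(x)=\min_A\max_B\min_{y\in X_h}\big[w_A+w_B+\operatorname{Funk}(xAB,y)+u(y)\big].$$

Up to additive constants, the iterates of [1] satisfy $u_{k+1}=(u_k+\hat F_h^+u_k)/2$. For a grid point $\bar x$, the number $2u_k(\bar x)/k$ is within $O(1/k)$ of the eigenvalue of $\hat F_h^+$. With this output and a fixed number of iterations, the method is a monotone scheme. The stopping test and the output actually used in [1] involve subtractions.

**Theorem II.2.** *Fix $d\ge2$, and consider finite families of $d\times d$ matrices with entries in $[1,2]$.*

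*(i) For $0<h<1$, every pair $(\mathcal A,\mathcal B)$ has a monotone scheme of precision $h$ and size $O(|\mathcal A||\mathcal B|h^{-d})$, where the constant depends only on $d$.*

*(ii) For every $\varepsilon>0$ and every sufficiently small $h$, there is a pair with $M\le h^{-\varepsilon}$ for which every monotone scheme of precision $h$ has size at least $h^{-d+\varepsilon}$.*

## III. Approximation with exponent $d$

Since $X$ is compact, there is $\varrho>0$ such that the Euclidean ball of radius $\varrho$ around any point of $X$ lies in $C$. Hence $\operatorname{Funk}(x,y)\le\|x-y\|/\varrho$ on $X$.

Partition the hyperplane containing $X$ into cubes of diameter $\varrho h/2$. Choose one point of $X$ in each cube that meets $X$. These points form a grid $X_h$ of cardinality $O(h^{-(d-1)})$. Let $\pi(x)$ be the grid point in the cube of $x$, and define on $\mathbb R^{X_h}$

$$\tilde Fu(x)=\min_a\max_b\big[g_{ab}(x)+u(\pi(\bar T_{ab}(x)))\big].$$

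**Theorem III.1.** *Suppose that the action sets are finite and that the small cone assumption holds. If $\bar x\in X_h$ and $k\ge\max(1,2\operatorname{diam}(X)/(\varrho h))$, then*

$$\big|[\tilde F^k0](\bar x)/k-\rho\big|\le h .$$

*Given the grid, this approximation takes $O(|\mathcal A||\mathcal B|h^{-(d-1)})$ evaluations of $g_{ab}$ and $\pi\circ\bar T_{ab}$, and $O(|\mathcal A||\mathcal B|h^{-d})$ further operations. The constants depend only on $C$ and $X$.*

*Proof.* Take $v$ from (1), normalized by $v(\bar x)=0$. Then $\|v\|_\infty\le\operatorname{diam}(X)/\varrho$ and $|v(x)-v(\pi(x))|\le h/2$. On $X_h$, it follows that $\|\tilde Fv-\rho-v\|_\infty\le h/2$.

The operator $\tilde F$ is nonexpansive in the sup-norm and commutes with the addition of constants. So $\|\tilde F^kv-k\rho-v\|_\infty\le kh/2$, and

$$|[\tilde F^k0](\bar x)-k\rho|\le kh/2+\|v\|_\infty\le kh.$$

The payoffs and transitions are tabulated once. Each of the $O(1/h)$ iterations then takes $O(|\mathcal A||\mathcal B||X_h|)$ additions, minima and maxima. ∎

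*Proof of Theorem II.2(i).* We may take $X=\{x:\sum_ix_i=1,\ x_i\ge1/(2d)\}$ for all the matrices and all the weights. The transitions do not depend on $w$, and each payoff is a constant plus $w_A+w_B$. The computation above is therefore a monotone circuit. ∎

## IV. Encoding commitments by positive matrices

### A. Commitment games

Let $n,r,N$ be positive integers, and write $[n]=\{1,\dots,n\}$. A *commitment game* has nonempty finite sets of states, announcements and questions. Each question $q$ has a nonempty set of allowed answers, which are partial maps from $[r]$ to $[n]$. A round from a state $u$ is played with perfect information:

1. Min makes an announcement $g$.
2. Max commits to a word $p\in[n]^r$.
3. Min asks a question $q$.
4. Max gives an allowed answer $\lambda$. It is *truthful* if it is a restriction of $p$.

The *transcript* $\zeta=(u,g,q,\lambda)$ determines the next state $\zeta^+$. A *reward vector* $\omega$ assigns a number $\omega(\zeta)\in[-2N,2N]$ to every transcript. The word $p$ is not part of the transcript.

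**Definition IV.1.** A *potential* is a map $\psi$ from the states to $[-2N,2N]$.

The vector $\omega$ is *winning* if there is a potential such that, from every state $u$, Max can ensure that his answer is truthful and that

$$\omega(\zeta)+\psi(\zeta^+)\ge\psi(u).$$

It is *losing* if there is a potential such that, from every state $u$, Min can ensure that

$$\omega(\zeta)+\psi(\zeta^+)\le\psi(u)-\mathbf 1_{\{\lambda\text{ is truthful}\}}.$$

In the rest of this section, $d\ge2$ and $R\ge2$ are fixed integers, and $n$ is large in terms of them. Implied constants depend only on $d$ and $R$. Set

$$r=(d-1)R^2,\quad N=n^{R^2},\quad h_n=n^{-(R^2+52R+40)},\quad \gamma=nh_n,\quad \rho_0=2\log\frac{3d}2 .$$

**Proposition IV.2.** *Consider a commitment game with these parameters and at most $n^4$ transcripts. There are families $\mathcal A,\mathcal B$ of $d\times d$ matrices with entries in $[1.4,1.6]$, with $M\le n^{(d-1)R+5}$, and with a separate member $B_\zeta$ of $\mathcal B$ for each transcript, having the following property. If each $B_\zeta$ has weight $\gamma\omega(\zeta)$ and all other weights are zero, then*

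$$\rho\ge\rho_0\ \text{ when }\omega\text{ is winning},\qquad \rho\le\rho_0-5h_n\ \text{ when }\omega\text{ is losing}.$$

### B. Construction of the matrices

Write vectors as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. The component $y$ serves as a register. Max writes his word into it, and must later erase a word that agrees with his answer.

Identify $[r]$ with $[d-1]\times[R^2]$, and encode a word by

$$\chi(p)_l=\sum_{i=1}^{R^2}(p_{l,i}-1)n^{-i},\qquad l\in[d-1].$$

Distinct words have codes at sup-distance at least $1/N$. Partition $[r]$ into sets $I_1,\dots,I_R$ of size $(d-1)R$. Then $\chi(p)=\sum_j\chi_j(p|_{I_j})$, where $\chi_j$ is the contribution of $I_j$, and $\|\chi_j\|_\infty\le1$.

Put $\tau=n^{-13}$ and $L=4R+4$, so that $\gamma=\tau^{L-1}/N$ and $2N\gamma\le\tau$. Let $G(c)$ be the linear map $(t,y)\mapsto(t,\tau(y+tc))$.

We define a directed multigraph. A vertex consists of a step $s\in\{0,\dots,L-1\}$ and of the part of a transcript determined before that step. Min owns the even steps and Max owns the odd steps. Each edge $e$ carries a linear map $G_e$, as follows, where $j\in[R]$.

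| Step $s$ | One outgoing edge for each | Map $G_e$ |
|---|---|---|
| $0$ | announcement $g$ | $G(0)$ |
| $2j-1$ | $p^j\in[n]^{I_j}$ | $G(\tau^s\chi_j(p^j))$ |
| $2R$ | question $q$ | $G(0)$ |
| $2R+1$ | allowed answer $\lambda$ | $G(0)$ |
| $2R+1+2j$ | $\tilde p^j\in[n]^{I_j}$ consistent with $\lambda$ | $G(-\tau^s\chi_j(\tilde p^j))$ |
| $L-2$ | index $l\in[d-1]$ and sign | $(t,y)\mapsto(t\pm\tau y_l,0)$ |
| $L-1$ | (single edge) | $(t,y)\mapsto(t,0)$ |
| any other | (single edge) | $G(0)$ |

An edge at step $s<L-1$ leads to step $s+1$, and records the announcement, question or answer if there is one. The edge from $(L-1,\zeta)$ leads to $(0,\zeta^+)$. There are at most $Ln^4\le n^5$ vertices and at most $n^{(d-1)R+5}$ edges.

In a matrix game, every matrix of a player is available at every turn. We must therefore make it costly to leave the graph, without adding a dimension. Number the vertices $1,2,\dots$, and let $\varphi_v$ be $n^{-6}$ times the number of $v$. Let $U_v$ act on $(t,y_1)$ by

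$$\begin{pmatrix}\cos\varphi_v&\sin\varphi_v\\-\sin\varphi_v&\cos\varphi_v\end{pmatrix}\ \text{ if Max owns }v,\qquad
\begin{pmatrix}\cosh\varphi_v&\sinh\varphi_v\\ \sinh\varphi_v&\cosh\varphi_v\end{pmatrix}\ \text{ if Min owns }v,$$

and as the identity on the other coordinates. For an edge $e$ from $v$ to $v'$, put

$$M_e=U_v^{-1}G_eU_{v'} .$$

As $n\to\infty$, these matrices tend uniformly to $E=\operatorname{diag}(1,0,\dots,0)$. Let $P$ have first row $(1,\dots,1)$, its other rows forming a basis of the orthogonal complement of that row. All entries of $P^{-1}EP$ equal $1/d$. Hence the matrices

$$\tfrac{3d}2\,P^{-1}M_eP$$

have entries in $[1.4,1.6]$ for large $n$. Such a matrix belongs to $\mathcal A$ if Min owns the tail of $e$, and to $\mathcal B$ otherwise. The matrix $B_\zeta$ comes from the edge at step $2R+1$ that completes $\zeta$.

### C. Proof of Proposition IV.2

We analyze the game played with the weighted matrices $M_e$, starting from $(1,0)U_{(0,u)}$ for some state $u$. The image of this vector under $P$ is positive. Conjugation and scaling only add $\rho_0$ to the payoff.

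**Single moves.** We claim that the current vector always has the form

$$\mu\,(1,y)U_v,\qquad \mu>0,\quad\|y\|_\infty\le2\tau,$$

where $v$ is the head of the last edge played, or the initial vertex. The player to move owns $v$. Suppose that this player picks an edge with tail $\bar v$, and put $\varphi=\varphi_v-\varphi_{\bar v}$, so that $|\varphi|\le1/n$. Then $(1,y)U_vU_{\bar v}^{-1}=t'(1,y')$ with $\|y'\|_\infty\le1$, where

$$t'=\cos\varphi-y_1\sin\varphi\quad\text{for Max},\qquad t'=\cosh\varphi+y_1\sinh\varphi\quad\text{for Min}.$$

Applying $G_e$ restores the claimed form.

The *gain* of the move, meaning the increment of $\log\mu$, is $\log t'+O(\tau)$, weight included. Call the move *legal* if $\bar v=v$. A legal move has gain $O(\tau)$. An illegal move has $|\varphi|\ge n^{-6}$. With $\delta=n^{-12}/4$, its gain is therefore at most $-\delta$ if Max plays it, and at least $\delta$ if Min plays it. Note that $\tau=o(\delta)$.

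**Rounds.** At a vertex $(0,u)$ we have $y=0$, since every edge entering it clears the register, even when played illegally. A *regular round* consists of $L$ legal moves starting at such a vertex. It determines a transcript $\zeta$, a written word $p$, and an erased word $\tilde p$ extending $\lambda$. Before step $L-2$, the register is $\tau^{L-2}(\chi(p)-\chi(\tilde p))$. The gain of the round is thus

$$\gamma\omega(\zeta)+\log\big(1\pm\tau^{L-1}(\chi(p)-\chi(\tilde p))_l\big), \tag{2}$$

where Min chooses $l$ and the sign. Any run of legal moves consists of consecutive regular rounds, preceded and followed by fewer than $L$ moves.

**Winning rewards.** Max always moves legally. In a round that began at step $0$ and has been legal so far, he follows the strategy of Definition IV.1 and takes $\tilde p=p$. By (2), a regular round gains at least $\gamma(\psi(u)-\psi(\zeta^+))$. These terms telescope, so a run of legal moves gains at least $-O(\tau)$.

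Every illegal move is Min's and gains at least $\delta$, which compensates for the run that follows it. Thus $\log\mu$ is bounded below, and $\rho\ge\rho_0$.

**Losing rewards.** Min always moves legally, and follows the strategy of Definition IV.1 in the same way. At step $L-2$, Min minimizes the logarithm in (2), making it nonpositive. If the answer is not truthful, then $\tilde p\ne p$, and this logarithm is at most $-\tau^{L-1}/N=-\gamma$.

In both cases, a regular round gains at most $\gamma(\psi(u)-\psi(\zeta^+)-1)$. A run of $\ell$ legal moves therefore gains at most $-\gamma\ell/L+O(\tau)$. Every illegal move is Max's and gains at most $-\delta$, which absorbs both $\gamma/L$ and the error of the next run. After $\ell$ moves, $\log\mu\le-\gamma\ell/L+O(\tau)$. A turn has two moves, so

$$\rho\le\rho_0-2\gamma/L\le\rho_0-5h_n. \qquad ∎$$

## V. A lower bound for commitment games

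Notation in this section is local. Fix $r\ge4$ and $m=4r^2$. Let $n$ be large in terms of $r$, and let $9\le N\le n^r$. Implied constants depend only on $r$.

### A. The hard game

A *block* is an element of $[m]\times[r]$, and *group* $g$ is the set $\{g\}\times[r]$. A state is a pair $(x,p)$, where $x$ is a block and $p\in[n]$. Let $V$ be the set of states.

From $u\in V$, Min announces a group $g$. A question is an ordered pair $(i,j)$ of distinct indices in $[r]$. An allowed answer is any map $\lambda:\{i,j\}\to[n]$. It specifies the states $v=((g,i),\lambda_i)$ and $v'=((g,j),\lambda_j)$, and the next state is $v'$. We write the transcript as $(u,v,v')$. There are $O(n^3)$ transcripts.

A *selection* $a$ assigns to each block $x$ a pair $a_x=(p_x,\alpha_x)\in[n]\times[N]$. We call the state $(x,p_x)$ *selected*, and write $\alpha(x,p_x)=\alpha_x$. Put

$$\omega^a(u,v,v')=\begin{cases}\alpha(u)-\alpha(v')&\text{if }u,v,v'\text{ are selected},\\-2N&\text{otherwise.}\end{cases}$$

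A *table* is a map $b=(\beta,z,c)$ from $V$ to $\Sigma=[2N]\times[m]\times\{0,\dots,r-2\}$. We call $c(v)$ the *color* of $v$. Put

$$\omega^b(u,v,v')=\begin{cases}\beta(u)-\beta(v')-\mathbf 1_{\{c(v)=c(v')\}}&\text{if the announced group is }z(u),\\2N&\text{otherwise.}\end{cases}$$

**Lemma V.1.** *Every $\omega^a$ is winning, and every $\omega^b$ is losing.*

*Proof.* For $\omega^a$, take $\psi=\alpha$ on the selected states and $\psi=-2N$ elsewhere. Max commits to $(p_{(g,i)})_{i\in[r]}$ and answers truthfully.

For $\omega^b$, take $\psi=\beta$, and let Min announce $g=z(u)$. There are $r-1$ colors, so two of the $r$ states $((g,i),p_i)$ given by the commitment have the same color. Min asks for such a pair. ∎

For a node $f$ of a circuit whose inputs are the rewards, write $f(a)=f(\omega^a)$ and $f(b)=f(\omega^b)$.

**Theorem V.2.** *With the above parameters, if the output $f$ of a monotone circuit satisfies $f(a)>f(b)$ for every selection $a$ and every table $b$, then the circuit has at least $Nn^{r-2}/3$ gates.*

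We will show that, at every node, $f(a)\le f(b)$ holds for most $a$ and $b$ whenever they are consistent on a few blocks. Consistency involves a level in $[N]$. The main point is that a whole batch of $n^{r-2}$ gates raises the required level by only two.

### B. Consistent assignments

An *assignment* on a set of blocks gives each of its blocks $x$ a triple $(\Phi_x,z_x,c_x)\in\mathbb Z\times[m]\times\{0,\dots,r-2\}$. We call $\Phi_x$ the *level* of $x$. Two assignments are *compatible* if they agree wherever both are defined. A selection and a table determine the assignment

$$\xi(a,b)_x=\big(\beta(x,p_x)-\alpha_x,\ z(x,p_x),\ c(x,p_x)\big).$$

For $t\in[N]$, let $\mathcal G_t$ be the class of assignments, with any domain, whose levels lie in $[t,N]$ and which satisfy the following conditions on their domain.

- **(G1)** Distinct blocks of a group do not share a nonzero color.
- **(G2)** If $y$ belongs to group $z_x$, then $\Phi_y\le\Phi_x$, with strict inequality if $c_y=0$. The case $x=y$ is included.

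This class is closed under restriction.

**Lemma V.3.** *Let $Y$ be the set of the blocks of $u,v,v'$. If $\xi(a,b)|_Y\in\mathcal G_1$, then $\omega^a(u,v,v')\le\omega^b(u,v,v')$.*

*Proof.* We may assume that the three states are selected and that the announced group is $z(u)$, since otherwise the inequality is immediate. Let $x,y,y'$ be their blocks. The inequality then reads $\Phi_{y'}\le\Phi_x-\mathbf 1_{\{c_y=c_{y'}\}}$. If the two colors agree, they are zero by (G1). So (G2) gives the result in both cases. ∎

Now let $3\le t\le N$, and let $X_0$ be a set of fewer than $m$ blocks. Choose a group $g^*$ disjoint from $X_0$. Call a set $Y$ of blocks *narrow* if $Y\supseteq X_0$ and $|Y\setminus X_0|\le r-2$. Let $\mathcal H=\mathcal H(X_0,t)$ be the class of assignments with a narrow domain such that:

- the restriction to $X_0$ belongs to $\mathcal G_t$;
- every block $x\notin X_0$ has $\Phi_x=t-1$ and $z_x=g^*$;
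- the blocks in group $g^*$ have distinct nonzero colors, and the other blocks outside $X_0$ have color zero.

The next lemma says that extending to a set of fewer than $m$ blocks costs one level, while moving between narrow sets costs nothing.

**Lemma V.4.** *(i) If $|Y|<m$, every member of $\mathcal G_{t-1}$ is compatible with a member of $\mathcal G_{t-2}$ with domain $Y$.*

*(ii) We have $\mathcal H\subseteq\mathcal G_{t-1}$. If $Y$ is narrow, every member of $\mathcal H$ is compatible with a member of $\mathcal H$ with domain $Y$.*

*Proof.* (i) Keep the values already assigned in $Y$. Give the remaining blocks of $Y$ the triple $(t-2,g,0)$, where group $g$ is disjoint from $Y$. Condition (G1) is preserved. Condition (G2) is vacuous if $x$ is new, and it holds strictly if only $y$ is new.

(ii) Condition (G1) holds because $g^*$ does not meet $X_0$. Consider (G2). If $x\notin X_0$, then $y$ is in group $g^*$, so it has the same level as $x$ and a nonzero color. If $x\in X_0$ and $y\notin X_0$, then $\Phi_y=t-1<\Phi_x$. The remaining case concerns only $X_0$.

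For the extension, keep the values already assigned in $Y$, which include those on $X_0$. At most $r-2$ blocks of $Y$ lie in group $g^*$, so there are enough nonzero colors to complete the assignment. ∎

### C. Spread families

A nonempty set $\mathcal S$ of selections is *$(X,\theta)$-spread* if its members agree on the set of blocks $X$ and, for every set $I$ disjoint from $X$, any prescribed values of $(a_x)_{x\in I}$ occur in a proportion at most $(\theta/N)^{|I|}$ of $\mathcal S$. This property persists when $\theta$ increases. We use

$$\eta=\frac1{2r},\qquad\theta_0=n^{-1},\qquad\theta_1=n^{\eta-1},\qquad\theta_2=n^{-\eta}.$$

The set of all selections is $(\varnothing,\theta_0)$-spread.

**Lemma V.5.** *Let $\mathcal S$ be $(X,\theta)$-spread, let $\theta'>\theta$, and let $\mathcal E\subseteq\mathcal S$ satisfy $|\mathcal E|>(\theta/\theta')^\ell|\mathcal S|$. Then $\mathcal E$ contains an $(X',\theta')$-spread set, with $X'\supseteq X$ and $|X'\setminus X|<\ell$.*

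*Proof.* Take a maximal set $I$, disjoint from $X$, on which some prescribed values occur in a proportion at least $(\theta'/N)^{|I|}$ of $\mathcal E$. By maximality, the members of $\mathcal E$ having these values form an $(X\cup I,\theta')$-spread set. Moreover $(\theta'/N)^{|I|}|\mathcal E|\le(\theta/N)^{|I|}|\mathcal S|$, which gives $|I|<\ell$. ∎

Call a set of tables *negligible* if its proportion among all tables is at most $\exp(-\Omega(n^\eta))$.

We need Janson's inequality [19]. Let a random set contain each element of a finite ground set independently with probability $q$, and let $(K_a)$ be a finite indexed family of nonempty subsets. The probability that the random set contains no $K_a$ is at most $\exp(-\mu^2/(2\bar\Delta))$, where

$$\mu=\sum_aq^{|K_a|},\qquad\bar\Delta=\sum_{(a,a'):\,K_a\cap K_{a'}\ne\varnothing}q^{|K_a\cup K_{a'}|}.$$

The second sum runs over ordered pairs and includes $a=a'$.

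**Lemma V.6.** *Let $\mathcal S$ be $(X,\theta_2)$-spread, and let $\mathcal S''\subseteq\mathcal S$ satisfy $|\mathcal S''|\ge2^{-mr-1}|\mathcal S|$. Let $\sigma$ be an assignment with levels in $[N]$, on a set $J$ disjoint from $X$. For every table $b$ outside a negligible set, some $a\in\mathcal S''$ satisfies $\xi(a,b)|_J=\sigma$.*

*Proof.* Assume $J\neq\varnothing$, and write $\sigma_x=(\Phi_x,z_x,c_x)$. We need the graph of $b$ to contain one of the sets

$$K_a=\big\{\big((x,p_x),(\Phi_x+\alpha_x,z_x,c_x)\big):x\in J\big\}\subseteq V\times\Sigma,\qquad a\in\mathcal S''.$$

First include each element of $V\times\Sigma$ independently with probability $q=1/|\Sigma|$. The sets $K_a$ and $K_{a'}$ share one element for each $x\in J$ with $a_x=a'_x$. Since $|\Sigma|\le2mrN$, spreadness gives

$$\frac{\bar\Delta}{\mu^2}\le\frac{|\mathcal S|}{|\mathcal S''|}\sum_{\varnothing\ne I\subseteq J}\Big(\frac{|\Sigma|\theta_2}N\Big)^{|I|}=O(n^{-\eta}).$$

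The failure probability is therefore $\exp(-\Omega(n^\eta))$.

Now treat the states $v$ one at a time, replacing the independent choices in $\{v\}\times\Sigma$ by a single uniform choice. Condition on the choices at the other states. Each $K_a$ has at most one element in $\{v\}\times\Sigma$. So either success is already certain, or it amounts to choosing an element of a fixed subset, of size $k$ say. The probability of this changes from $1-(1-q)^k$ to $kq$, which is no smaller. At the end, the random set is the graph of a uniform table. ∎

### D. Propagating comparisons through the circuit

We maintain a set $\mathcal T$ of tables, which initially contains them all. For a class $\mathcal G$ of assignments, say that a selection $a$ is *$(Y,\mathcal G)$-dominated at a node $f$* if

$$f(a)\le f(b)\quad\text{for every }b\in\mathcal T\text{ with }\xi(a,b)|_Y\in\mathcal G.$$

This property persists when $\mathcal T$ shrinks. All classes used below have their levels in $[N]$.

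**Lemma V.7 (Transfer).** *Let $\mathcal S$ be $(X,\theta_2)$-spread, and let $\mathcal S'\subseteq\mathcal S$ contain at least half of it. Suppose that each $a\in\mathcal S'$ is $(Y_a,\mathcal G')$-dominated at $f$. Suppose also that, for each such $a$, every member of $\mathcal G$ with domain $X$ is compatible with a member of $\mathcal G'$ with domain $Y_a$.*

*Then, after a negligible set is removed from $\mathcal T$, every $a^*\in\mathcal S$ with $f(a^*)\le\min_{\mathcal S'}f$ is $(X,\mathcal G)$-dominated at $f$.*

*Proof.* There are $2^{mr}$ sets of blocks. So $Y_a$ has a constant value $Y$ on some $\mathcal S''\subseteq\mathcal S'$ with $|\mathcal S''|\ge2^{-mr-1}|\mathcal S|$. Apply Lemma V.6 to each of the $n^{O(1)}$ assignments on $Y\setminus X$ with levels in $[N]$, and remove all the exceptional tables.

Let $b$ be a remaining table with $\sigma=\xi(a^*,b)|_X\in\mathcal G$. Choose a compatible $\sigma'\in\mathcal G'$ with domain $Y$. For some $a\in\mathcal S''$, the assignment $\xi(a,b)$ agrees with $\sigma'$ on $Y\setminus X$. It also agrees with $\sigma'$ on $Y\cap X$, because $a$ and $a^*$ coincide on $X$. Hence $f(a^*)\le f(a)\le f(b)$. ∎

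*Proof of Theorem V.2.* Suppose that there are $S<Nn^{r-2}/3$ gates. Cut their sequence into $J<N/3+1$ consecutive *batches* of at most $n^{r-2}$ gates. Since $N\ge9$, we have $2J+1\le N$. Inputs and constants form batch $0$.

Say that $a$ is *certified* at a node of batch $j$ if it is $(Y,\mathcal G_{2j+1})$-dominated there for some $Y$ with $|Y|<m$. By Lemma V.3, every selection is certified at every node of batch $0$.

We treat the gates in order, and maintain a set $\mathcal P$ of selections that are certified at all the nodes already treated. Initially $\mathcal P$ contains every selection. Let $f$ be the next gate, let $j$ be its batch, and put $t=2j+1$.

**Claim.** *If $\mathcal S\subseteq\mathcal P$ is $(X_0,\theta_1)$-spread and $|X_0|<m$, then $n^{O(1)}$ applications of Lemma V.7 make some member of $\mathcal S$ certified at $f$.*

*Proof of the claim.* Let $\mathcal H=\mathcal H(X_0,t)$. Say that $a$ is *settled* at a gate if it is $(Y,\mathcal H)$-dominated there for some narrow $Y$. We go through batch $j$ from its beginning up to $f$. We maintain a set $\mathcal S'$, initially $\mathcal S$, whose members are settled at all the gates passed.

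Consider the next gate $f'=\phi(f_1,f_2)$. Suppose that more than $(\theta_1/\theta_2)^{r-1}|\mathcal S|$ members of $\mathcal S'$ are not settled at $f'$. By Lemma V.5, they contain an $(X,\theta_2)$-spread set $\mathcal R$ with $X$ narrow.

For $i=1,2$, let $\mathcal R_i$ consist of $\lceil|\mathcal R|/2\rceil$ members of $\mathcal R$ with the largest values of $f_i$. Fewer than half of the members of $\mathcal R$ have a value of $f_i$ exceeding $\min_{\mathcal R_i}f_i$. So some $a^*\in\mathcal R$ satisfies

$$f_i(a^*)\le\min_{\mathcal R_i}f_i\qquad\text{for both }i=1,2.$$

Apply Lemma V.7 to $\mathcal R_i\subseteq\mathcal R$ at the node $f_i$, with $\mathcal G=\mathcal H$. There are two cases.

- If $f_i$ is in batch $j$, the members of $\mathcal R_i$ are settled there. Take $\mathcal G'=\mathcal H$ and use Lemma V.4(ii).
- If $f_i$ is in an earlier batch, they are certified there. As the classes $\mathcal G_t$ decrease with $t$, we may take $\mathcal G'=\mathcal G_{t-2}$. Use $\mathcal H\subseteq\mathcal G_{t-1}$ and Lemma V.4(i).

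Now $a^*$ is $(X,\mathcal H)$-dominated at both $f_1$ and $f_2$, with the same set $X$. Since $\phi$ is nondecreasing, $a^*$ is settled at $f'$.

Repeat this step until at most $(\theta_1/\theta_2)^{r-1}|\mathcal S|$ members of $\mathcal S'$ are unsettled at $f'$. Remove them from $\mathcal S'$ and pass to the next gate. Each repetition settles a new selection, and there are $(nN)^{mr}=n^{O(1)}$ selections. Over the whole batch, the proportion of $\mathcal S$ removed is at most

$$n^{r-2}(\theta_1/\theta_2)^{r-1}=n^{r-2-(1-1/r)(r-1)}=n^{-1/r}\le\tfrac12 .$$

Thus at least half of $\mathcal S$ remains in $\mathcal S'$ and is settled at $f$. Apply Lemma V.7 once more, with $X=X_0$, $\mathcal G=\mathcal G_t$ and $\mathcal G'=\mathcal H$. Its hypothesis holds by Lemma V.4(ii), since every member of $\mathcal G_t$ with domain $X_0$ belongs to $\mathcal H$. A minimizer of $f$ on $\mathcal S'$ becomes $(X_0,\mathcal G_t)$-dominated at $f$. This proves the claim.

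We return to the treatment of $f$. Suppose that the members of $\mathcal P$ not certified at $f$ form a proportion greater than $(\theta_0/\theta_1)^m=n^{-2r}$ of all selections. Lemma V.5 finds among them a set $\mathcal S$ as in the claim, and one more selection becomes certified. Repeat until this proportion is at most $n^{-2r}$, and then remove the uncertified members from $\mathcal P$.

After all gates have been treated, the proportion removed is at most $Sn^{-2r}\le n^{-2}$. So $\mathcal P$ contains at least half of all selections.

Apply Lemma V.7 at the output node $f$, to $\mathcal P$ inside the set of all selections. Take $X=\varnothing$, $\mathcal G'=\mathcal G_{2J+1}$, and let $\mathcal G$ consist of the empty assignment. The hypothesis holds: if $|Y|<m$, we may give every block of $Y$ the triple $(N,g,0)$, with group $g$ disjoint from $Y$. We obtain a selection $a^*$ such that $f(a^*)\le f(b)$ for every $b\in\mathcal T$.

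In total, we have removed $n^{O(1)}$ negligible sets from $\mathcal T$. So $\mathcal T$ is nonempty for large $n$, contradicting the assumption on the output. ∎

## VI. Application to the competitive spectral radius

### A. Proof of Theorem II.2(ii)

Fix $R\ge2$, and take $r=(d-1)R^2$ and $N=n^{R^2}\le n^r$. Apply Proposition IV.2 to the game of Section V, and consider a monotone scheme of precision $h_n$ for the resulting families.

Substitute $\gamma\omega(\zeta)$ for the weight of $B_\zeta$, and zero for the other weights. The factor $\gamma$ can be absorbed into the gates. By Lemma V.1, the output is at least $\rho_0-h_n$ on every $\omega^a$, and at most $\rho_0-4h_n$ on every $\omega^b$. By Theorem V.2, the size of the scheme is at least

$$Nn^{r-2}/3=n^{dR^2-2}/3 .$$

Put $D=R^2+52R+40$. Given a small $h$, take $n=\lfloor h^{-1/D}\rfloor$, so that $h\le h_n$. Then $M\le h^{-((d-1)R+5)/D}$, and every scheme of precision $h$ has size $\Omega(h^{-(dR^2-2)/D})$. Finally,

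$$\frac{(d-1)R+5}D\to0,\qquad\frac{dR^2-2}D\to d\qquad(R\to\infty).$$

It suffices to fix $R$ large in terms of $d$ and $\varepsilon$. ∎

### B. Unrestricted algorithms

**Proposition VI.1.** *Fix $d\ge2$, $c>0$ and $0<\varepsilon<1$. Suppose that an algorithm approximates $\rho$ within $h$, for finite families of rational $d\times d$ matrices with entries in $[1,2]$, in time $O(\ell^ch^{-(d-1)+\varepsilon})$, where $\ell$ is the input length. Then, for some $\kappa>0$, satisfiability of CNF formulas with $\nu$ variables and at most $2^{\kappa\nu}$ clauses, of arbitrary width, is decidable in time $O(2^{(1-\kappa)\nu})$.*

*Proof.* With $r$ and $D$ as above, put

$$Q=(c+1)((d-1)R+6)+(d-1-\varepsilon)D .$$

Since $Q/r\to1-\varepsilon/(d-1)$, we can fix $R$ with $Q<r$. Let $\kappa=\min(1/r,1-Q/r)$ and $n=2^{\lceil\nu/r\rceil}$. After adding dummy variables, a word in $[n]^r$ represents a truth assignment divided into $r$ pieces.

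Consider the commitment game with one state, one announcement, and one question for each clause. An answer specifies one piece. Its reward is $0$ if that piece satisfies the clause, and $-1$ otherwise. There are at most $rn^2$ transcripts.

Take $\psi=0$. If the formula is satisfiable, Max commits to a satisfying assignment, so the rewards are winning. Otherwise Min asks for a clause falsified by the commitment, so they are losing.

Construct the weighted matrices of Proposition IV.2. Round their entries, within a factor $e^{h_n/2}$, to rationals with $O(\log n)$ bits. All entries are positive and a turn involves two matrices, so $\rho$ changes by at most $h_n$, as in [1, Cor. III.2]. An approximation within $h_n$ still distinguishes the two cases.

The construction time and the input length are $O(n^{(d-1)R+6})$. The total time is $O(n^Q)=O(2^{(1-\kappa)\nu})$. ∎

*Remark VI.1.* Proposition VI.1 is a reduction, and it gives no unconditional lower bound. We state it for clauses of arbitrary width because subexponential algorithms have been announced for every fixed width, see [20]. Theorem II.2 does not depend on the complexity of satisfiability.

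## VII. Conclusion

For matrices with entries in $[1,2]$ and a fixed dimension $d\ge2$, the exponent $2d$ of [1] can be replaced by $d$. No smaller exponent is possible for monotone schemes whose size is polynomial in the number of matrices. Within this class, value iteration with rounding has the optimal exponent.

The exponent for unrestricted algorithms remains open. The operator $\tilde F$ describes a mean-payoff game with $O(|\mathcal A||\mathcal B|h^{-(d-1)})$ edges. A nearly linear algorithm for mean-payoff games would therefore reach the exponent $d-1+o(1)$, the threshold of Proposition VI.1. It would also be interesting to determine how the cost depends on the number of matrices when this number grows only logarithmically in $1/h$.
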